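# Semiconvergence and locking of the stochastic Galerkin method for Dirichlet boundary control with a sign-changing coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic Galerkin approximation of Dirichlet boundary control problems on convex polytopes when the diffusion coefficient may become negative. The coefficient has mean one and is affine in independent uniform variables. If its standard deviation is at most $\kappa$, then for total degrees up to about $1/(4\kappa^2)$ the discrete control approximates the finite element control of the problem with clipped coefficient. The bound is uniform in the mesh size and, under a mean-square Hölder condition satisfied by the exponential covariance, in the number of variables. It reaches $e^{-1/(2\kappa^2)}$ up to a power of $\kappa$. In contrast, suppose that one realization is negative on an interior island and that the degree grows faster than $h^{-2}$. Then the control asymptotically depends only on the mean of the desired state. Without source and boundary noise, it converges to a constant.

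## 1 Introduction

Uncertain material parameters are often specified only through a mean and a covariance function. A computable model is then obtained by truncating the Karhunen–Loève (KL) expansion and taking its coefficients to be independent and uniformly distributed. Nothing in this procedure keeps a diffusion coefficient positive [2, 15]. Negative values are usually rare, and it is tempting to ignore them. An optimization problem, however, may react strongly to rare events.

Winkler and Yücel [22] analyzed a stochastic Galerkin (SG) method for the problem

$$\min_{u_a\le u\le u_b}\ \mathcal J(y,u):=\frac12\,\mathbb E\int_{\mathcal D}(y-y^d)^2\,dx+\frac\alpha2\int_{\partial\mathcal D}u^2\,ds \tag{1}$$

with a deterministic control $u$, subject to

$$-\nabla\cdot(a\nabla y)=f\ \text{ in }\mathcal D,\qquad y=u+b\ \text{ on }\partial\mathcal D. \tag{2}$$

Their error estimate assumes that the truncated coefficient is uniformly positive. Their experiments use the exponential covariance. For this covariance positivity fails at every variance once enough modes are kept, and it already fails for the parameters of their two-dimensional examples (Section 6). Nevertheless, they observe exponential convergence in the polynomial degree. This raises the question of what the method computes when the coefficient changes sign.

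The deterministic problem is well understood; see [1, 5, 7, 19]. For affine random coefficients, both the classical SG estimates [3] and the dimension-independent rates [4, 8] rest on uniform ellipticity. Powell and Elman [20] showed that the SG matrix can remain definite for low degrees without this assumption. Kubínová and Pultarová [13] sharpened their bounds, using the pointwise $\ell^1$-norm of the modes. These results concern the matrix, as does recent work on solvers for control problems [14]. Mugler and Starkloff [17] studied convergence for nonnegative coefficients without deterministic bounds, and the Wick product approach [16] avoids positivity by changing the equation. An optimal truncation order is known for the divergent Taylor expansion of the lognormal problem [6]. We know of no earlier SG error estimate for (1)–(2) with a sign-changing coefficient, nor of a description of the limit of high degree.

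We answer the question in two regimes, for $a=1+\sum_{k\le N}g_k\xi_k$ with Lipschitz modes and quasi-uniform meshes. Let $\kappa$ bound the standard deviation of $a$, and let $u_h$ be the SG control of total degree $Q\ge1$. Let $u_h^\varepsilon$ be the finite element control obtained with exact expectations and with $a$ clipped to $[\varepsilon,2-\varepsilon]$. Our first main result, Theorem 4.5, is

$$\|u_h-u_h^\varepsilon\|_{L^2(\partial\mathcal D)}\le C\,B\,\varepsilon^{-5}\,\frac{(Q+1)!}{\mathrm{He}_{Q+1}\big((1-\varepsilon)/\kappa\big)^2}.$$

It holds as long as $(1-\varepsilon)/\kappa$ exceeds the largest zero of the Hermite polynomial $\mathrm{He}_{Q+1}$. Here $B$ measures the data. The constant $C$ depends on the modes only through a mean-square Hölder constant, and not on $h$, $N$, $Q$, $\varepsilon$ or $\kappa$. For small $\kappa$ and $Q\approx1/(4\kappa^2)$ the bound becomes $CB\kappa^{-12}e^{-1/(2\kappa^2)}$. Proposition 4.7 gives a corresponding lower bound for consecutive degrees.

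Our second main result, Theorem 5.6, shows that this convergence does not continue. Suppose that one realization of $a$ is negative on an interior island. If $f=0$ and $b=0$, then

$$u_h\longrightarrow \mathcal P_{[u_a,u_b]}\left(\frac{\int_{\mathcal D}y^d\,dx}{|\mathcal D|+\alpha|\partial\mathcal D|}\right)\qquad\text{as } h\to0,\quad Qh^2\to\infty,$$

where $\mathcal P_{[u_a,u_b]}$ is the projection onto the interval. The limit is a constant that does not depend on $a$, however improbable the sign change is. For general $f$ and $b$, two desired states with the same mean produce asymptotically the same control, provided the discrete problems are feasible. We call this *locking*.

Section 2 states the assumptions. Section 3 introduces the discretization and two estimates for discrete harmonic functions. The error estimate is proved in Section 4 and the locking theorem in Section 5. Section 6 applies both to the exponential covariance, and Section 7 lists what remains open.

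## 2 Stochastic Dirichlet boundary control problem

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope. The vector $\xi$ is uniformly distributed on $\Gamma=[-\sqrt3,\sqrt3]^N$, and $L^2(\Gamma)$ refers to this probability measure. We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\partial$ for the inner products of $L^2(\mathcal D)$ and $L^2(\partial\mathcal D)$, and set

$$[v,w]=\mathbb E(v,w),\quad \|v\|^2=[v,v],\quad \|v\|_\partial^2=\mathbb E(v,v)_\partial,\quad \langle v,w\rangle=[\nabla v,\nabla w],\quad |v|_1=\|\nabla v\|.$$

Norms of elements of $L^2(\Gamma)$ and of operators are also denoted by $\|\cdot\|$.

**Assumption 2.1.** The coefficient is $a=1+g$, where $g(x,\xi)=\sum_{k=1}^Ng_k(x)\xi_k$ and the $g_k$ are Lipschitz on $\overline{\mathcal D}$. The numbers $\kappa>0$ and $\lambda\ge0$ satisfy

$$\sum_k g_k(x)^2\le\kappa^2,\qquad \sum_k|g_k(x)-g_k(x')|^2\le\kappa^2\lambda^2|x-x'|\qquad\text{for all }x,x'\in\overline{\mathcal D}. \tag{3}$$

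**Assumption 2.2.** The data $f$ and $b$ are affine in $\xi$, with values in $L^2(\mathcal D)$ and $L^2(\partial\mathcal D)$. Moreover $y^d\in L^2(\mathcal D)$ and $\alpha>0$. The constant bounds $u_a\le u_b$ may be infinite, and $c_0\in\mathbb R$ is a fixed number between them.

Since $a$ need not be positive, (2) need not be well posed. For $0<\varepsilon<1$ we therefore introduce the clipped coefficient

$$a^\varepsilon=\min\{2-\varepsilon,\max\{\varepsilon,a\}\}.$$

It is uniformly elliptic and equals $a$ wherever $|g|\le1-\varepsilon$. It serves only as a reference, and the SG method always uses $a$ itself.

## 3 Reduction to finite dimension

### 3.1 Polynomial chaos

Let $\mathcal S_Q$ be the space of polynomials in $\xi$ of total degree at most $Q$, and let $P_n$ be the orthogonal projection onto $\mathcal S_n\ominus\mathcal S_{n-1}$. The orthonormal tensor Legendre polynomials satisfy

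$$\xi_k\psi_\nu=\beta_{\nu_k+1}\psi_{\nu+e_k}+\beta_{\nu_k}\psi_{\nu-e_k},\qquad \beta_n^2=\frac{3n^2}{4n^2-1}\le n.$$

The monic Hermite polynomials obey $\mathrm{He}_{n+1}(t)=t\,\mathrm{He}_n(t)-n\,\mathrm{He}_{n-1}(t)$. Let $J_m$ be the symmetric tridiagonal $m\times m$ matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. Its largest eigenvalue $\zeta_m$ is the largest zero of $\mathrm{He}_m$. The sequence $\zeta_m$ increases, with $\zeta_2=1$ and $\zeta_{m+1}\le2\sqrt m$.

The following lemma is the usual bound for creation operators on Gaussian chaos [12], transferred to Legendre chaos.

**Lemma 3.1.** *Let $c\in\mathbb R^N$. The operator $P_m(c\cdot\xi)P_n$ vanishes unless $|m-n|=1$, and its norm is at most $|c|\sqrt{\max\{m,n\}}$.*

*Proof.* The first claim follows from the recurrence. For $v=P_{n-1}v$ and $|\nu|=n$, the coefficient of $\psi_\nu$ in $(c\cdot\xi)v$ satisfies

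$$\Big|\sum_{k:\nu_k\ge1}\beta_{\nu_k}c_kv_{\nu-e_k}\Big|^2\le n\sum_{k:\nu_k\ge1}c_k^2v_{\nu-e_k}^2 .$$

Sum over $\nu$. The other case follows by taking adjoints. ∎

### 3.2 Stochastic Galerkin method

On a quasi-uniform family of simplicial meshes, let $Y_h$ be the space of continuous piecewise linear functions, with nodal interpolation $I_h$. Let $V_h=Y_h\cap H_0^1(\mathcal D)$ and $U_h=Y_h|_{\partial\mathcal D}$, and let $\Pi_h$ be the $L^2$-projection onto $U_h$. Put $U_h^{\rm ad}=\{u\in U_h:u_a\le u\le u_b\}$.

Given a finite-dimensional space $\mathcal S$ with $\mathcal S_1\subset\mathcal S\subset L^2(\Gamma)$, the method of [22] minimizes $\mathcal J$ over the pairs $(y,u)\in(Y_h\otimes\mathcal S)\times U_h^{\rm ad}$ with

$$y|_{\partial\mathcal D}=u+\Pi_hb,\qquad [a\nabla y,\nabla v]=[f,v]\quad\forall v\in V_h\otimes\mathcal S. \tag{4}$$

The functional $\mathcal J$ is strongly convex in the pair. Hence there is a unique minimizer $(y_h,u_h)$ whenever a feasible pair exists, even if the stiffness matrix is singular. Replacing $a$ by $a^\varepsilon$ and $\mathcal S$ by $L^2(\Gamma)$ defines the reference pair $(y_h^\varepsilon,u_h^\varepsilon)$.

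Equip $\mathbb V=L^2(\Gamma;V_h)$ with $\langle\cdot,\cdot\rangle$, and define $Ty,\,G_h\phi\in\mathbb V$ by

$$\langle Ty,v\rangle=[g\nabla y,\nabla v],\qquad\langle G_h\phi,v\rangle=[\phi,v]\qquad\forall v\in\mathbb V.$$

Let $H_h:U_h\to Y_h$ be the discrete harmonic extension for the Laplacian. With source $\phi$ and boundary value $w$, the SG equation for $y=H_hw+z$, $z\in V_h\otimes\mathcal S$, reads

$$(I+T)z-F\ \perp\ V_h\otimes\mathcal S,\qquad F=G_h\phi-TH_hw. \tag{5}$$

### 3.3 Discrete harmonic functions

Let $\delta=\operatorname{dist}(\cdot,\partial\mathcal D)$ and $r=\delta+h$. The very weak harmonic extension $H:L^2(\partial\mathcal D)\to L^2(\mathcal D)$ is defined by

$$(Hw,-\Delta p)=-(w,\partial_np)_\partial\qquad\forall p\in H^2(\mathcal D)\cap H_0^1(\mathcal D).$$

It is compact by $H^2$-regularity, and its values are harmonic. It is injective because every smooth function supported inside a face is such a normal derivative.

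We use a superapproximation estimate in the manner of [18]. If $v$ is affine and $M$ is Lipschitz on an element $K$, then

$$\|M\nabla v-\nabla I_h(Mv)\|_{L^2(K)}\le C\operatorname{Lip}_K(M)\,\|v\|_{L^2(K)}. \tag{6}$$

To see this, subtract a constant from $M$, which does not change the left side, and apply inverse inequalities. The same proof works for Hilbert space valued $v$ and operator valued $M$.

The first bound below is a discrete version of the classical square function estimate [10]. For the second, compare [5].

**Lemma 3.2.** *For $w\in U_h$ and $X=H_hw$,*

$$\|X\|+\|r^{1/2}\nabla X\|\le C\|w\|_\partial,\qquad \|X-Hw\|\le Ch^{1/2}\|w\|_\partial,\qquad\|r\nabla X\|\le C\|X\|.$$

*Proof.* Let $X_0$ extend $w$ by zero at the interior nodes, so that $\|\nabla X_0\|+h^{-1}\|X_0\|\le Ch^{-1/2}\|w\|_\partial$. Energy minimality of $X$ and Hardy's inequality for $X-X_0$ give

$$\|\nabla X\|+\|X/r\|\le Ch^{-1/2}\|w\|_\partial. \tag{7}$$

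Since $(X-Hw,-\Delta p)=(\nabla X,\nabla(p-I_hp))$, the bounds for $X-Hw$ and for $X$ follow.

Let $d_j$ be the affine distances to the hyperplanes containing the faces, and put $\sigma=(\sum_jd_j^{-1})^{-1}$. This function is concave and comparable to $\delta$, with $|\nabla\sigma|\le1$ and $|\nabla^2\sigma|\le C/\sigma$. As $I_h(\sigma X)\in V_h$,

$$\int_{\mathcal D}\sigma|\nabla X|^2=\big(\nabla X,\nabla(\sigma X-I_h(\sigma X))\big)-\tfrac12(\nabla\sigma,\nabla X^2).$$

Integration by parts and $\Delta\sigma\le0$ give $-\frac12(\nabla\sigma,\nabla X^2)\le\frac12\|w\|_\partial^2$. On every element,

$$\|\nabla(\sigma X-I_h(\sigma X))\|_{L^2(K)}\le Ch\big(\|\nabla X\|_{L^2(K)}+\|X/r\|_{L^2(K)}\big).$$

This is the standard interpolation estimate if $\operatorname{dist}(K,\partial\mathcal D)\ge h$, and it follows from (6) otherwise. Together with (7), it proves the bound for $r^{1/2}\nabla X$.

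Finally, (6) with $M=\delta^2$ gives

$$\|\delta\nabla X\|^2=(\nabla X,\delta^2\nabla X-\nabla I_h(\delta^2X))\le C\|r\nabla X\|\,\|X\|.$$

The last claim follows because $h\|\nabla X\|\le C\|X\|$. ∎

**Lemma 3.3.** *Let $s\in\{\frac12,1\}$, and let $M(x)$ be bounded operators on $L^2(\Gamma)$ with $\|M(x)-M(x')\|\le\Lambda|x-x'|^s$. For $X=H_hw$ with $w\in L^2(\Gamma;U_h)$, and for $v\in\mathbb V$,*

$$|[M\nabla X,\nabla v]|\le C\Lambda\,\|r^s\nabla X\|\,|v|_1\le C\Lambda\|w\|_\partial|v|_1.$$

*Proof.* Extend $M$ to $\mathbb R^d$ by the nearest-point projection onto $\overline{\mathcal D}$. Let $\widetilde M(x)$ be its mollification at scale $r(x)$. Then $\|M-\widetilde M\|\le C\Lambda r^s$ and $\|\nabla\widetilde M\|\le C\Lambda r^{s-1}$. The contribution of $M-\widetilde M$ thus has the required bound. Discrete harmonicity and (6) give

$$|[\widetilde M\nabla X,\nabla v]|=|[\nabla X,\widetilde M^*\nabla v-\nabla I_h(\widetilde M^*v)]|\le C\Lambda\|r^s\nabla X\|\,\|v/r\|.$$

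Conclude with Hardy's inequality and Lemma 3.2. ∎

## 4 Error estimates

In this section $\mathcal S=\mathcal S_Q$ with $Q\ge1$. Constants depend only on $\mathcal D$, the mesh regularity, $\alpha$ and $\lambda$. We assume

$$R:=\frac{1-\varepsilon}{\kappa}>\zeta_{Q+1}, \tag{8}$$

which implies $\kappa<1$. For $v\in V_h\otimes\mathcal S_Q$ and the vector $\mathbf x=(|P_nv|_1)_{n\le Q}$, Lemma 3.1 yields

$$|\langle Tv,v\rangle|\le\kappa\,\mathbf x^\top J_{Q+1}\mathbf x\le\kappa\zeta_{Q+1}|v|_1^2. \tag{9}$$

So (5) is uniquely solvable. We denote the resulting state by $S_Q(\phi,w)$, and the state of the reference problem with the same data by $S_\varepsilon(\phi,w)$. The reduced functionals are $j_Q$ and $j_\varepsilon$. We begin with a standard perturbation estimate.

**Theorem 4.1.** *There holds*

$$\|u_h-u_h^\varepsilon\|_\partial+\|S_Q(0,u_h-u_h^\varepsilon)\|\le C\sup_{0\ne v\in U_h}\frac{|(j_Q'-j_\varepsilon')(u_h^\varepsilon)v|}{\|v\|_\partial}.$$

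*Proof.* For $v=u_h-u_h^\varepsilon$, optimality gives $j_Q'(u_h)v\le0\le j'_\varepsilon(u_h^\varepsilon)v$. Therefore

$$\alpha\|v\|_\partial^2+\|S_Q(0,v)\|^2=(j_Q'(u_h)-j_Q'(u_h^\varepsilon))v\le(j_\varepsilon'-j_Q')(u_h^\varepsilon)v.\qquad∎$$

To bound the right side we put weights on the polynomial degree, in the spirit of Combes and Thomas [9]. Set

$$\theta_n=\frac{\mathrm{He}_n(R)}{\sqrt{n!}},\qquad \mathcal E=\frac1{\theta_{Q+1}},\qquad |||v|||=\sum_{n=0}^{Q+1}\theta_n\|P_nv\|.$$

Define $|||\cdot|||_1$ and $|||\cdot|||_\partial$ in the same way from $|\cdot|_1$ and $\|\cdot\|_\partial$. By (8) the weights are positive, and

$$\sqrt n\,\theta_{n-1}+\sqrt{n+1}\,\theta_{n+1}=R\,\theta_n. \tag{10}$$

The same weights measure how much mass a polynomial can place on the event where clipping occurs.

**Lemma 4.2.** *Let $A_x=\{\xi:|g(x,\xi)|>1-\varepsilon\}$. Then*

$$\|\mathbf 1_{A_x}P_n\|\le\mathcal E\theta_n\quad(n\le Q+1),\qquad\|\mathbf 1_{A_x}g(x)P_n\|\le\mathcal E\theta_n\quad(n\le Q).$$

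*Proof.* Put $t_n=\|\mathbf 1_{A_x}P_n\|$. By the definition of $A_x$ and Lemma 3.1,

$$\kappa R\,t_n\le\|\mathbf 1_{A_x}g(x)P_n\|\le\kappa\big(\sqrt n\,t_{n-1}+\sqrt{n+1}\,t_{n+1}\big). \tag{11}$$

With $q_n=t_n/\theta_n$ and (10), this gives for $n\le Q$

$$\sqrt{n+1}\,\theta_{n+1}(q_{n+1}-q_n)\ge\sqrt n\,\theta_{n-1}(q_n-q_{n-1}),$$

where the right side is zero for $n=0$. Hence $q_0\le\dots\le q_{Q+1}\le\mathcal E$. Inserting this into (11) and using $\kappa R<1$ proves the second bound. ∎

**Lemma 4.3.** *Let $\phi\in L^2(\mathcal D)\otimes\mathcal S_Q$ and $w\in U_h\otimes\mathcal S_1$, and put $D=|||\phi|||+|||w|||_\partial$. Write $y=S_Q(\phi,w)=H_hw+z$. Then*

$$|||z|||_1+|||y|||\le C\varepsilon^{-1}D.$$

*The residual $\varrho(v)=[a^\varepsilon\nabla y,\nabla v]-[\phi,v]$ satisfies*

$$|\varrho(v)|\le C\varepsilon^{-1}\mathcal E D\,|v|_1\quad(v\in\mathbb V),\qquad|\varrho(v)|\le C\varepsilon^{-1}\mathcal E^2D\,|||v|||_1\quad(v\in V_h\otimes\mathcal S_Q). \tag{12}$$

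*Proof.* For $v\in V_h\otimes\mathcal S_Q$, Lemma 3.1 and (10) give

$$|||Tv|||_1\le\kappa\sum_{n\le Q}\big(\sqrt n\,\theta_{n-1}+\sqrt{n+1}\,\theta_{n+1}\big)|P_nv|_1=(1-\varepsilon)|||v|||_1.$$

By (3) and Lemma 3.1, we may apply Lemma 3.3 to $M=P_mgP_n$ with $s=\frac12$ and $\Lambda=\kappa\lambda\sqrt{\max\{m,n\}}$. The same summation then gives $|||TH_hw|||_1\le C|||w|||_\partial$. Thus $|||F|||_1\le CD$ in (5). Since $z=\sum_{n\le Q}P_n(F-Tz)$, we obtain $|||z|||_1\le C\varepsilon^{-1}D$. The bound for $y$ follows from Poincaré's inequality and Lemma 3.2.

With $e=a^\varepsilon-a$, the residual splits as

$$\varrho(v)=\langle P_{Q+1}(Tz-F),v\rangle+[e\nabla z,\nabla v]+[e\nabla H_hw,\nabla v].$$

The first term is at most $\mathcal E\,|||Tz-F|||_1|v|_1$, and it vanishes on $V_h\otimes\mathcal S_Q$.

For the second term, note that $|e(x)|\le\mathbf 1_{A_x}|g(x)|$. Lemma 4.2 gives, for $m,n\le Q$,

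$$\|e(x)P_n\|\le\mathcal E\theta_n,\qquad\|P_me(x)P_n\|\le\|P_m\mathbf 1_{A_x}\|\,\|e(x)P_n\|\le\mathcal E^2\theta_m\theta_n.$$

Summation over $n$, or over $m$ and $n$, proves both bounds for this term.

For the third term we use that $e$ is a 1-Lipschitz function of $g$, so that

$$|e(x)-e(x')|\le\mathbf 1_{A_x\cup A_{x'}}|g(x)-g(x')|.$$

Lemmas 3.1 and 4.2, together with (3) and (10), yield

$$\|(e(x)-e(x'))P_n\|\le2\mathcal E R\theta_n\,\kappa\lambda|x-x'|^{1/2}\le2\lambda\mathcal E\theta_n|x-x'|^{1/2}.$$

A projection $P_m$ on the left contributes a further factor $2\mathcal E\theta_m$. Apply Lemma 3.3 to $M=eP_n$ and to $M=P_meP_n$, and sum. ∎

The next lemma adapts the duality argument for expected values from [3].

**Lemma 4.4.** *In the setting of Lemma 4.3, for every $\psi\in L^2(\mathcal D)\otimes\mathcal S_Q$,*

$$|(S_Q-S_\varepsilon)(\phi,w)|_1\le C\varepsilon^{-2}\mathcal ED,\qquad|[(S_Q-S_\varepsilon)(\phi,w),\psi]|\le C\varepsilon^{-3}\mathcal E^2D\,|||\psi|||.$$

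*Proof.* The difference $\hat y=(S_Q-S_\varepsilon)(\phi,w)$ lies in $\mathbb V$ and satisfies $[a^\varepsilon\nabla\hat y,\nabla v]=\varrho(v)$. As $a^\varepsilon\ge\varepsilon$, the first bound follows from (12).

With $p_Q=S_Q(\psi,0)$ and $p_\varepsilon=S_\varepsilon(\psi,0)$ we have

$$[\hat y,\psi]=\varrho(p_\varepsilon)=\varrho(p_Q)+\varrho(p_\varepsilon-p_Q).$$

Now use (12), together with $|||p_Q|||_1\le C\varepsilon^{-1}|||\psi|||$ and $|p_\varepsilon-p_Q|_1\le C\varepsilon^{-2}\mathcal E|||\psi|||$. ∎

We can now prove the main result of this section. The size of the data is measured by

$$B=\|y^d\|+|c_0|+\|\mathbb Ef\|+\|\mathbb Eb\|_\partial+\kappa^{-1}\big(\|f-\mathbb Ef\|+\|b-\mathbb Eb\|_\partial\big).$$

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, let $\mathcal S=\mathcal S_Q$ with $Q\ge1$, and assume (8). Put $\mathcal E^2=(Q+1)!/\mathrm{He}_{Q+1}(R)^2$. Then*

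$$\|u_h-u_h^\varepsilon\|_\partial\le CB\,\varepsilon^{-5}\mathcal E^2,\qquad\|y_h-y_h^\varepsilon\|\le CB\,\big(\varepsilon^{-3}\mathcal E+\varepsilon^{-5}\mathcal E^2\big),$$

*where $C$ depends only on $\mathcal D$, the mesh regularity, $\alpha$ and $\lambda$.*

*Proof.* For $n\le1$, Lemma 3.1 gives $\|(a^\varepsilon(x)-a^\varepsilon(x'))P_n\|\le3\kappa\lambda|x-x'|^{1/2}$. Lemma 3.3 and the energy estimate therefore imply

$$\|S_\varepsilon(\phi,w)-H_hw\|\le C\varepsilon^{-1}(\|\phi\|+\kappa\|w\|_\partial)\qquad(w\in U_h\otimes\mathcal S_1). \tag{13}$$

From $j_\varepsilon(u_h^\varepsilon)\le j_\varepsilon(c_0)$ we get $\|u_h^\varepsilon\|_\partial\le C\varepsilon^{-1}B$. Since $\theta_0=1$ and $\theta_1\le1/\kappa$, the data $(f,u_h^\varepsilon+\Pi_hb)$ have $D\le C\varepsilon^{-1}B$.

Let $y_Q$ and $y_\varepsilon=y_h^\varepsilon$ be the two states for these data. Let $s_Q$ and $s_\varepsilon$ be the two states for the data $(0,v)$, where $v\in U_h$. Then

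$$(j_Q'-j_\varepsilon')(u_h^\varepsilon)v=[y_Q-y_\varepsilon,s_Q]+[y_Q-y^d,s_Q-s_\varepsilon]-[y_Q-y_\varepsilon,s_Q-s_\varepsilon].$$

By Lemmas 4.3 and 4.4, each term is at most $CB\varepsilon^{-5}\mathcal E^2\|v\|_\partial$ in modulus. Theorem 4.1 gives the estimate for the control. For the state, write $y_h-y_h^\varepsilon=S_Q(0,u_h-u_h^\varepsilon)+(y_Q-y_\varepsilon)$ and use Theorem 4.1 and Lemma 4.4. ∎

**Corollary 4.6.** *If $4(Q+1)\le R^2$, then (8) holds and $\mathcal E^2\le(Q+1)!\,(2/R)^{2Q+2}$. If $\kappa\le0.3$, $\varepsilon=\kappa^2$ and $Q+1=\lfloor R^2/4\rfloor$, then*

$$\|u_h-u_h^\varepsilon\|_\partial\le CB\,\kappa^{-12}e^{-1/(2\kappa^2)}.$$

*Proof.* We have $\zeta_{Q+1}\le2\sqrt Q<R$. For $1\le n\le Q+1$ put

$$t_n=\frac{\mathrm{He}_n(R)}{\mathrm{He}_{n-1}(R)},\qquad s_n=\frac{R+\sqrt{R^2-4n}}2.$$

Then $t_1\ge s_1$, and $t_n\ge s_n$ implies $t_{n+1}=R-n/t_n\ge s_n\ge s_{n+1}$. Hence $\theta_{Q+1}\ge\prod_{n=1}^{Q+1}s_n/\sqrt n$. Since $s_n\ge R/2$, the first claim follows.

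Let $m=R^2/4$, so that $\log(s_n/\sqrt n)=\operatorname{arcosh}\sqrt{m/n}$. The substitution $t=m/\cosh^2s$ shows that $\int_0^m\operatorname{arcosh}\sqrt{m/t}\,dt=m$. For $Q+1=\lfloor m\rfloor$ we get

$$\log\theta_{Q+1}\ge\int_1^m\operatorname{arcosh}\sqrt{m/t}\,dt\ge m-\int_0^1\log\frac R{\sqrt t}\,dt=m-\log R-\tfrac12.$$

For $\varepsilon=\kappa^2$ and $\kappa\le0.3$ we have $m\ge2$ and $2m\ge1/(2\kappa^2)-1$. Thus $\mathcal E^2\le e^2\kappa^{-2}e^{-1/(2\kappa^2)}$, and Theorem 4.5 applies. ∎

Although the variables are uniform, the Hermite polynomials cannot be avoided in a bound that is independent of $N$.

**Proposition 4.7.** *Take $g_k\equiv\kappa/\sqrt N$, $f=1$, $b=0$, $y^d=0$ and no control constraints. Let $u_h^Q$ be the control of degree $Q\ge1$, and assume $\kappa\zeta_{Q+2}<1$. For small $h$,*

$$\lim_{N\to\infty}\|u_h^{Q+1}-u_h^Q\|_\partial\ge c\,\frac{(Q+1)!}{\mathrm{He}_{Q+1}(1/\kappa)^2}\ge c\,e^{-1/(2\kappa^2)},$$

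*with $c>0$ independent of $h$, $Q$ and $\kappa$.*

*Proof.* The state is $H_hu+\pi G_h1$, where $\pi\in\mathcal S_Q$ satisfies $a\pi-1\perp\mathcal S_Q$. Hence $u_h^Q=(\mathbb E\pi)\,u_*$, where

$$(H_hu_*,H_hv)+\alpha(u_*,v)_\partial=-(G_h1,H_hv)\qquad\forall v\in U_h.$$

Taking $v=1$ shows that $\|u_*\|_\partial\ge c>0$ for small $h$.

By (9), $\mathbb E\pi=\max_{q\in\mathcal S_Q}\mathbb E(2q-aq^2)$. Lemma 3.1, with $\mathbf x=(\|P_nq\|)_{n\le Q}$, bounds this by

$$\Sigma_Q:=\max_{\mathbf x}\big(2\mathbf x_0-\mathbf x^\top(I-\kappa J_{Q+1})\mathbf x\big)=\big((I-\kappa J_{Q+1})^{-1}\big)_{00}.$$

Conversely, insert $q=\sum_n\mathbf x_n\mathrm{He}_n(-g/\kappa)/\sqrt{n!}$ with the maximizing $\mathbf x$. The moments of $g/\kappa$ tend to the Gaussian moments, so $\mathbb E\pi\to\Sigma_Q$ as $N\to\infty$.

The numbers $\kappa\Sigma_Q$ are the convergents of the Hermite continued fraction at $t=1/\kappa$. The determinant formula for convergents gives

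$$\Sigma_{Q+1}-\Sigma_Q=\frac{t\,(Q+1)!}{\mathrm{He}_{Q+1}(t)\,\mathrm{He}_{Q+2}(t)}.$$

Use $0<\mathrm{He}_{Q+2}(t)\le t\,\mathrm{He}_{Q+1}(t)$ and the inequality $\mathrm{He}_n(t)^2\le n!\,e^{t^2/2}$ of [11]. ∎

**Remark 4.8.**

a) By Proposition 4.7, for large $N$ no reference control is approximated by two consecutive stable degrees to an accuracy of smaller order than $e^{-1/(2\kappa^2)}$.

b) The proofs of Theorem 4.5 and Corollary 4.6 use the law of $\xi$ only through Lemma 3.1. They also apply to independent standard Gaussian variables, for which $\beta_n^2=n$.

c) By (9), the stiffness matrix with mean-based preconditioning has condition number at most $(1+\kappa\zeta_{Q+1})/(1-\kappa\zeta_{Q+1})$. This bound involves the $\ell^2$-norm of the modes, whereas [13, 20] use $\ell^1$-norms.

## 5 Locking

From now on $N$ and the modes are fixed, and constants may depend on them. Put $L=\|g\|_{L^\infty(\mathcal D\times\Gamma)}$. An interior island of negativity means the following.

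**Assumption 5.1.** There are $\xi^*\in\Gamma$ and an open set $\mathcal O\subset\mathcal D$, possibly $\mathcal D$ itself, such that $a(\cdot,\xi^*)$ is nonnegative on $\partial\mathcal O$ and negative somewhere in $\mathcal O$.

We say that $\mathcal S$ has *resolution* $\eta\le\frac12$ in either of two cases:

1. $\mathcal S\supset\mathcal S_Q$ and $\eta=1/Q$.
2. $\mathcal S$ is the space of discontinuous piecewise tensor polynomials of degrees $q_1,\dots,q_N\ge1$ on a partition of $\Gamma$ into boxes with sides at most $\eta$.

These cover the spaces used in the experiments and in the analysis of [22], respectively. In the next two lemmas, $z\in V_h\otimes\mathcal S$ solves (5) with a right side of the form $F=\sum_k\xi_kF_{h,k}$, where $F_{h,k}\in V_h$. We write $\mathcal A=I+T$.

**Lemma 5.2.** *There is a self-adjoint contraction $\Xi$ on $L^2(\Gamma)$, depending only on $\mathcal S$ and $\eta$ and tending strongly to the identity as $\eta\to0$, such that*

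$$|\mathcal A\,\Xi z-F|_1\le C\eta|z|_1.$$

*Proof.* In case 1 take $\Xi=\sum_n\chi_nP_n$ with $\chi_n=\min\{1,(2-2n/Q)_+\}$. Then $\Xi F=F$ and $\Xi(\mathcal Az-F)=0$. Hence

$$\mathcal A\,\Xi z-F=(T\Xi-\Xi T)z=\sum_{|m-n|=1}(\chi_n-\chi_m)P_mTP_nz.$$

The operator on the right has norm at most $4L/Q$.

In case 2 take $\Xi=I$. Let $\bar T$ be obtained from $T$ by freezing $\xi$ at the center of each box. The functions $z$, $F$ and $\bar Tz$ lie in $V_h\otimes\mathcal S$. So $\mathcal Az-F$ is the component of $(T-\bar T)z$ orthogonal to that space. Finally, $\|T-\bar T\|\le C\eta$. ∎

Write $\xi=t\tau$ with $0<t<1$ and $\tau\in\partial\Gamma$. The probability measure becomes $Nt^{N-1}dt\,d\nu(\tau)$, where $\nu$ is normalized surface measure. Define a self-adjoint operator $T_\tau$ on $H_0^1(\mathcal D)$ by

$$(\nabla T_\tau v,\nabla v')=(g(\cdot,\tau)\nabla v,\nabla v').$$

Let $T_{h,\tau}=R_hT_\tau R_h$, where $R_h$ is the Ritz projection of the Laplacian. Both spectra lie in $[-L,L]$. Along a ray we have $\mathcal A=I+tT_{h,\tau}$ and $F=tF_{h,\tau}$, with $F_{h,\tau}=\sum_k\tau_kF_{h,k}$.

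Every eigenvalue below $-1$ thus produces a resonance inside $\Gamma$. We average over $t$, following the idea of spectral averaging [21].

**Lemma 5.3.** *There holds*

$$\int_{\partial\Gamma}\big|\mathbf 1_{(-\infty,-1]}(T_{h,\tau})F_{h,\tau}\big|_1^2\,d\nu(\tau)\le C\eta|z|_1^2. \tag{14}$$

*For $\varphi\in C_c^1(\operatorname{int}\Gamma)$ and $\Phi\in V_h$,*

$$|\langle\Xi z,\varphi\Phi\rangle|\le C_\varphi\big(\eta^{1/2}|z|_1+|F|_1\big)|\Phi|_1. \tag{15}$$

*Proof.* Put $\tilde z=\Xi z$ and $\varrho=\mathcal A\tilde z-F$. Lemma 5.2 gives

$$|\mathbf 1_{[0,\eta]}(\mathcal A)F|_1\le\eta|\tilde z|_1+|\varrho|_1\le C\eta|z|_1.$$

For an eigenvalue $\mu\in[-L,-1]$, the condition $0\le1+t\mu\le\eta$ defines a subinterval of $[1/(2L),1]$ of length at least $\eta/L$. Expanding in eigenvectors of $T_{h,\tau}$, we see that $|\mathbf 1_{[0,\eta]}(\mathcal A)F|_1^2$ is at least $c\eta$ times the left side of (14). This proves (14).

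With $k(s)=s/(s^2+\eta^2)$ we have

$$\tilde z=k(\mathcal A)F+k(\mathcal A)\varrho+\eta^2(\mathcal A^2+\eta^2)^{-1}\tilde z. \tag{16}$$

Both $\eta|k(s)|$ and $\eta^2/(s^2+\eta^2)$ are at most $\eta(s^2+\eta^2)^{-1/2}$. Distinguishing $|\mu|\le\frac12$ from $|\mu|>\frac12$ shows that

$$\int_0^1\frac{\eta^2\,dt}{(1+t\mu)^2+\eta^2}\le2\pi\eta\qquad\text{for all }\mu\in\mathbb R.$$

Hence $|\eta(\mathcal A^2+\eta^2)^{-1/2}\varphi\Phi|_1\le C_\varphi\eta^{1/2}|\Phi|_1$. The last two terms of (16) therefore contribute at most $C_\varphi\eta^{1/2}|z|_1|\Phi|_1$ to (15).

The first term contributes $\int_{\partial\Gamma}\langle K_\tau(T_{h,\tau})F_{h,\tau},\Phi\rangle\,d\nu$, where

$$K_\tau(\mu)=\int_0^1k(1+t\mu)W_\tau(t)\,dt,\qquad W_\tau(t)=Nt^N\varphi(t\tau).$$

For $|\mu|\le\frac12$ we have $|k(1+t\mu)|\le2$. For $\frac12<|\mu|\le L$ we use $W_\tau(0)=W_\tau(1)=0$ to write

$$K_\tau(\mu)=-\frac1{2\mu}\int_0^1\log\big((1+t\mu)^2+\eta^2\big)W_\tau'(t)\,dt.$$

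In both cases $|K_\tau(\mu)|\le C_\varphi$, uniformly in $\eta$ and $\tau$. Since $\int|F_{h,\tau}|_1^2\,d\nu=\frac{N+2}N|F|_1^2$, estimate (15) follows. ∎

The next lemma says that only constant boundary values avoid all resonances.

**Lemma 5.4.** *Let Assumption 5.1 hold, and write $\xi^*=t_*\tau$ with $\tau\in\partial\Gamma$ and $0<t_*\le1$. Let $X$ be harmonic in $\mathcal D$, and let $F_\tau\in H_0^1(\mathcal D)$ satisfy*

$$(\nabla F_\tau,\nabla v)=-(g(\cdot,\tau)\nabla X,\nabla v)\qquad\forall v\in C_c^\infty(\mathcal D). \tag{17}$$

*If $F_\tau$ belongs to the spectral subspace of $T_\tau$ for $[-1,L]$, then $X$ is constant.*

*Proof.* On that subspace, $I+tT_\tau$ is invertible for $-1/L<t<1$. The function

$$y(t)=X+t(I+tT_\tau)^{-1}F_\tau\in H^1_{\rm loc}(\mathcal D)$$

is therefore real analytic in $t$ on this interval. Put $a_t=a(\cdot,t\tau)$. By (17), $(a_t\nabla y(t),\nabla v)=0$ for all compactly supported $v\in H^1(\mathcal D)$.

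For $0<t<t_*$ we have $a_t\ge1-t/t_*>0$ on $\partial\mathcal O$. Thus $\mathcal O_t=\{x\in\mathcal O:a_t(x)<0\}$ is compactly contained in $\mathcal O$. For all $t$ close to $t_*$ it contains a fixed ball $\mathcal B$.

Test the equation with $v=\chi_sy(t)$, where $\chi_s=\mathbf 1_{\mathcal O_t}\min\{1,|a_t|/s\}$ is Lipschitz. We have

$$|a_t\nabla\chi_s|\le|\nabla a_t|\,\mathbf 1_{\mathcal O_t\cap\{|a_t|<s\}}.$$

Letting $s\to0$ gives $\int_{\mathcal O_t}a_t|\nabla y(t)|^2=0$ by dominated convergence. So $\nabla y(t)=0$ on $\mathcal B$ for an interval of values of $t$. By analyticity this also holds at $t=0$. The harmonic function $X=y(0)$ is then constant on $\mathcal B$, and hence on $\mathcal D$. ∎

**Lemma 5.5.** *Let Assumption 5.1 hold, and let $h\to0$ with $\eta/h^2\to0$. Suppose that the pairs $(\hat y_h,w_h)\in(Y_h\otimes\mathcal S)\times U_h$ satisfy (4) with $f=0$ and $b=0$, and that $\|\hat y_h\|+\|w_h\|_\partial\le C$. Then, along a subsequence, $\hat y_h$ and $w_h$ converge weakly in their $L^2$-spaces to one and the same constant.*

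*Proof.* Pass to a subsequence with $w_h\rightharpoonup w$. By Lemma 3.2 and the compactness of $H$, the functions $X_h=H_hw_h$ converge to $X=Hw$ strongly in $L^2(\mathcal D)$ and weakly in $H^1_{\rm loc}(\mathcal D)$.

The functions $z_h=\hat y_h-X_h$ are bounded in $\|\cdot\|$ and solve (5) with $F_h=-TX_h=\sum_k\xi_kF_{h,k}$. The inverse inequality gives

$$\eta|z_h|_1^2\le C\eta h^{-2}\to0. \tag{18}$$

By Lemma 3.3, the $F_{h,k}$ are bounded in $H_0^1(\mathcal D)$. We may assume that they converge weakly, so that $F_{h,\tau}\rightharpoonup F_\tau$ for every $\tau$. Testing with $I_hv$ for $v\in C_c^\infty(\mathcal D)$ shows that (17) holds.

Let $\chi(s)=\min\{1,(-1-s)_+\}$. The operators $T_{h,\tau}$ are self-adjoint, uniformly bounded and converge strongly to $T_\tau$. Hence $\chi(T_{h,\tau})\to\chi(T_\tau)$ strongly, and

$$\chi(T_{h,\tau})F_{h,\tau}\rightharpoonup\chi(T_\tau)F_\tau.$$

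By (14), (18), weak lower semicontinuity and Fatou's lemma, $\chi(T_\tau)F_\tau=0$ for almost every $\tau$. By continuity this holds for every $\tau$. Lemma 5.4 now shows that $X$ equals a constant $c$. Since $H$ is injective, $w=c$.

It remains to show that $z_h\rightharpoonup0$. Lemma 3.3 with $s=1$ and Lemma 3.2 give

$$|F_h|_1\le C\|r\nabla(X_h-c)\|\le C\|X_h-c\|\to0.$$

For $\psi\in L^2(\mathcal D)$, estimate (15) with $\Phi=G_h\psi$ then yields $[\Xi z_h,\varphi\psi]\to0$. Moreover,

$$[z_h-\Xi z_h,\varphi\psi]=[z_h,(\varphi-\Xi\varphi)\psi]\to0.$$

The products $\varphi\psi$ span a dense subspace and $z_h$ is bounded, so $z_h\rightharpoonup0$. ∎

**Theorem 5.6.** *Let Assumptions 2.1, 2.2 and 5.1 hold. Consider a sequence of discretizations with $h\to0$ and resolution $\eta=o(h^2)$.*

*a) Suppose that the discrete problems are feasible. Let $(y_{h,i},u_{h,i})$, $i=1,2$, be the optimal pairs for two desired states with $\int_{\mathcal D}y_1^d=\int_{\mathcal D}y_2^d$. Then*

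$$\|u_{h,1}-u_{h,2}\|_\partial+\|y_{h,1}-y_{h,2}\|\to0.$$

*b) If $f=0$ and $b=0$, the discrete problems are feasible and*

$$\|u_h-c_*\|_\partial+\|y_h-c_*\|\to0,\qquad c_*=\mathcal P_{[u_a,u_b]}\left(\frac{\int_{\mathcal D}y^d\,dx}{|\mathcal D|+\alpha|\partial\mathcal D|}\right).$$

*Proof.* a) The two problems have the same convex feasible set. Put $\hat y_h=y_{h,1}-y_{h,2}$ and $w_h=u_{h,1}-u_{h,2}$. Adding the two variational inequalities gives

$$\|\hat y_h\|^2+\alpha\|w_h\|_\partial^2\le[y_1^d-y_2^d,\hat y_h].$$

So the differences are bounded, and they solve the homogeneous equation. By Lemma 5.5, every subsequence has a further subsequence along which the right side tends to $c\int_{\mathcal D}(y_1^d-y_2^d)=0$.

b) The pair $(c_*,c_*)$ is feasible. The variational inequality gives

$$\|y_h-c_*\|^2+\alpha\|u_h-c_*\|_\partial^2\le[y^d-c_*,y_h-c_*]-\alpha(c_*,u_h-c_*)_\partial.$$

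The optimal pairs are thus bounded, and Lemma 5.5 applies with a limit $c\in[u_a,u_b]$. Along the corresponding subsequence the right side tends to

$$(c-c_*)\Big(\int_{\mathcal D}y^d\,dx-c_*\big(|\mathcal D|+\alpha|\partial\mathcal D|\big)\Big).$$

This is nonpositive by the definition of $c_*$. The subsequence argument of a) completes the proof. ∎

**Remark 5.7.** Assumption 5.1 cannot be replaced by a mere change of sign. If $g$ is constant in space and $f$ and $b$ vanish, then $H_hu$ solves (4) for every $u\in U_h$. Whenever the stiffness matrix is invertible, the SG control is then that of the Laplacian.

## 6 Examples

### 6.1 Exponential covariance

Let $\mathcal D=(-\frac12,\frac12)^d$, and let $g$ be the $N$-term KL truncation for the covariance $\kappa^2\prod_ie^{-|x_i-x_i'|/\ell}$. By Mercer's theorem, (3) holds with $\lambda^2=2\sqrt d/\ell$ for every $N$. Theorem 4.5 is therefore uniform in $N$.

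The modes are $\kappa$ times products of one-dimensional eigenfunctions, each scaled by the square root of its eigenvalue. By the standard formulas [15], the even factors are $\phi_j(x)=s_j\cos(\omega_jx)$, $j\ge0$, where

$$\ell\omega_j\tan\frac{\omega_j}2=1,\qquad 2\pi j<\omega_j<2\pi j+\pi,\qquad s_j^2=\frac{4\ell}{1+2\ell+\ell^2\omega_j^2}.$$

**Proposition 6.1.** *For all $\kappa,\ell>0$, Assumption 5.1 holds once $N$ is sufficiently large.*

*Proof.* Let $\Psi=\sum_{j\le m}\phi_j$. Then $\max|\Psi|=\Psi(0)=\sum_{j\le m}s_j$, which tends to infinity with $m$. The values $\Psi(\pm\frac12)$ remain bounded, because $s_j$ decreases to zero and $\cos(\omega_j/2)=(-1)^j(1+O(j^{-2}))$.

Fix a large $m$, and let $N$ be so large that all products of $\phi_0,\dots,\phi_m$ occur. Set the corresponding variables to $-2/(\kappa\Psi(0)^d)\in[-\sqrt3,0]$ and the others to zero. Then

$$a=1-2\prod_i\frac{\Psi(x_i)}{\Psi(0)}.$$

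This equals $-1$ at the origin and is positive on $\partial\mathcal D$. ∎

Both main theorems thus apply to the same coefficient, and they can describe very different controls. Take $y^d=x_1$, $f=0$, $b=0$, $\varepsilon=\frac12$ and no constraints. Test the optimality condition for $u_h^\varepsilon$ with $x_1|_{\partial\mathcal D}$ and use (13). This gives $\|u_h^\varepsilon\|_\partial\ge c>0$ for small $\kappa$, uniformly in $h$ and $N$. The SG control of degree one is already within $C\kappa^4$ of $u_h^\varepsilon$. Yet for large fixed $N$, the SG controls tend to zero as $h\to0$ and $Qh^2\to\infty$.

### 6.2 The two-dimensional problems of Winkler and Yücel

Sections 6.2 and 6.3 of [22] use $d=2$, $\ell=0.9$, $N=10$ and $\kappa=0.5$. We read $\kappa$ as the standard deviation of the untruncated field, as their text describes it. To three decimals,

$$\omega_0=1.366,\quad\omega_1=6.616,\quad s_0=0.914,\quad s_1=0.307,\quad\phi_0(\tfrac12)=0.709,\quad\phi_1(\tfrac12)=-0.303.$$

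The products $\phi_0\otimes\phi_0$, $\phi_0\otimes\phi_1$ and $\phi_1\otimes\phi_0$ are among the first five modes. Set their variables to $-1.6$ and the others to zero. Then

$$a(0)=1-0.8\,(s_0^2+2s_0s_1)<-0.1,\qquad a|_{\partial\mathcal D}\ge1-0.8\,(0.41s_0+0.71s_1)>0.5.$$

So Assumption 5.1 holds, and Theorem 5.6 a) applies to both examples.

This does not contradict the theorem of [22], which assumes positivity. Their computations use $Q\le4$ and lie far from the locking regime. At $\kappa=0.5$, condition (8) covers only $Q\le2$.

## 7 Concluding remarks

For the affine coefficients considered here, the SG control behaves like the partial sums of an asymptotic series. For small $\kappa$ and degrees up to about $1/(4\kappa^2)$, it approaches the control of a well-posed problem at a rate governed by the variance. If the coefficient has an interior island of negativity, much finer stochastic discretizations erase all information on the desired state except its mean. Exponential convergence observed over the first few degrees is therefore no evidence of convergence in the limit.

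Theorem 4.5 compares two problems on the same mesh, and we have not estimated the spatial error of the clipped problem. We have also not treated degrees between $1/(4\kappa^2)$ and $h^{-2}$, variable means, or coefficients whose negative regions always reach the boundary. It is open whether the condition $Qh^2\to\infty$ can be weakened.
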